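# Contractive Sparse Matching Pursuit

Claude

*Autonomous unpublished manuscript*

*Abstract*— **We give a voting algorithm for sparse recovery in which one round is a contraction in the $\ell_1$ norm, whatever the sketch. It reaches the same limit from every starting point, whether its updates are made in parallel or sequentially. For any fixed $\epsilon>0$, using a specially constructed sparse matrix with $O(k\log^{1+o(1)}(n/k))$ rows, the limit equals the signal for all $k$-sparse signals and is a $(1+\epsilon)$-Lipschitz function of the sketch. No decoder for such a matrix can have Lipschitz constant below 1. If each signal need only be recovered with probability $1-O(1/k)$, the optimal $O(k\log(n/k))$ rows suffice. Decoding takes time near-linear in $n$, although the constants are very large.**

## I. Introduction

In sparse recovery, a signal $x\in\mathbb R^n$ is observed through a short *sketch* $b=Ax$, where $A$ is an $m\times n$ matrix. A decoder has the $\ell_1/\ell_1$ guarantee if its output $x^*$ satisfies

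$$\|x-x^*\|_1\le C\|x-x^{(k)}\|_1, \tag{1}$$

where $x^{(k)}$ is a best $k$-sparse approximation of $x$. With expander matrices, the algorithms EMP [3] and SMP [2] achieve this in near-linear time using $m=O(k\log(n/k))$ rows, which is optimal [5].

SMP updates many coordinates at once, and it can diverge on inputs not covered by its analysis. Berinde and Indyk [1] addressed this with Sequential Sparse Matching Pursuit (SSMP), which makes one update at a time, so that no update increases the residual. This controls the residual, but not the dependence of the answer on the input. In fact, once $k+1>C$, the output of SSMP is necessarily a discontinuous function of the sketch (Claim 10).

We ask whether the voting round itself can be repaired. *Can a parallel round be a strict $\ell_1$ contraction for every sketch, and still leave every sparse signal fixed when given its exact sketch?* The starting point and the update order would then be irrelevant, and a small change in the sketch would cause only a small change in the answer. Guarantee (1) does not imply this: it lets the answer jump by an amount comparable to the whole tail of $x$.

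We show that the answer is yes for suitable matrices. For fixed $\epsilon$, the resulting decoder is $(1+\epsilon)$-Lipschitz, and its sketch length is within a factor $\log^{o(1)}(n/k)$ of optimal. Each row distributes its residual among the coordinates adjacent to it. The weights are chosen to vary so slowly that a round behaves like a nearly diagonal linear map.

The result has three limitations. The matrices are built from layers of expanders and codes, and we prove nothing for arbitrary expanders. We remove the factor $\log^{o(1)}(n/k)$ only in the randomized setting. Finally, the constants are too large for practical use, and we report no experiments.

### A. Related work

**Lipschitz decoders.** The closest work is that of Cohen, DeVore, Petrova and Wojtaszczyk [6], who study Lipschitz encoders and decoders, including for compressed sensing. In Hilbert spaces, Kirszbraun's extension theorem gives dimension-free constants. Their bounds for general Banach spaces lose a power of the dimension. For an expander matrix, the RIP(1) property [4] and the extension theorem of [7] give an $\ell_1$ decoder with Lipschitz constant $O(m)$. We know of no published dimension-free $\ell_1$ bound with $k\,\mathrm{polylog}\,n$ rows. Lipschitz algorithms for graph problems are studied in [8].

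**Voting algorithms.** The analyses in [1], [4] assign each row to its largest adjacent coordinate. Our auction is a fractional replacement for that assignment, and it is part of the algorithm. Monotone message passing [12] also converges, but it requires non-negative signals and has approximation factor $O(n/k)$.

**Layered hashing.** Placing codes inside hash buckets, and hashing in several layers, are ideas from sublinear-time recovery [9], [10], [11]. We use them to limit the influence of each row.

**Monotone systems.** The auction resembles matrix scaling [13]. Its analysis follows the principle that order-preserving, mass-conserving maps are non-expansive in $\ell_1$ [14]. The logarithmic cutoff that we use is a standard device in analysis.

## II. Preliminaries

### A. Notation

The norm $\|\cdot\|$ is always the $\ell_1$ norm. We assume $1\le k\le n$ and set $L=\log_2(2n/k)$. Given $\epsilon\in(0,1]$ and an integer $r\ge1$, let

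$$\gamma=1/\lceil 400r/\epsilon\rceil,\qquad W=\gamma^{-1-1/\gamma},\qquad \beta=W^{-18},\qquad Q=6/\beta .$$

Note that $W$ is an integer and $W\ge \exp(1/\gamma)/\gamma$. Define

$$\psi(v)=\min\{1,\max\{0,1+\gamma\ln v\}\},\qquad \psi(0)=0,\quad \psi(\infty)=1.$$

Thus $\psi(v)=1$ for $v\ge 1$, $\psi(v)=0$ for $v\le\exp(-1/\gamma)$, and $0\le v\psi'(v)\le\gamma$.

A dot denotes the derivative along a one-parameter path. Statements about derivatives hold almost everywhere. Two absolutely continuous functions have the same derivative almost everywhere on the set where they agree. Hence we may differentiate a minimum or maximum through an active branch, and a function has derivative zero on each of its level sets.

### B. Expanders and codes

Let $K,N,H$ and $t'=\gamma t/2$ be positive integers, and let $U$ be a set of at most $KN$ left nodes. Take $t$ tables of $HK$ right nodes each. Join each left node to an independent uniform node of each table.

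Fix a set of $j\le K$ left nodes and expose its $tj$ edges in turn. Each edge repeats an earlier endpoint with probability at most $j/(HK)$. So the set has fewer than $(1-\gamma/2)tj$ neighbors with probability at most

$$\binom{tj}{t'j}\Big(\frac{j}{HK}\Big)^{t'j}\le\Big(\frac{6j}{\gamma HK}\Big)^{t'j}. \tag{2}$$

Afterwards, delete isolated right nodes and split each remaining one into as few nodes of degree at most $N$ as possible. No neighborhood shrinks, and at most $tHK+tK\le2tHK$ right nodes remain.

A random word in $[Q]^\ell$ agrees with a given word in more than $\beta\ell$ positions with probability less than $(3/(\beta Q))^{\beta\ell}=2^{-\beta\ell}$. Greedy selection therefore gives at least $2^{\beta \ell}$ words, any two of which agree in at most $\beta\ell$ positions.

### C. Networks

Let $P_s=[t]^s\times[w]$ for $0\le s\le r$.

*Definition 1:* A *network* has layers $V_r=[n],V_{r-1},\dots,V_0$, whose disjoint union is $V$. For $s\ge1$, every node $a\in V_s$ has $t$ numbered edges $e=(a,c)$ to nodes $c\in V_{s-1}$. Each such edge carries a word $\chi_e\in[Q]^{P_{s-1}}$. Words on distinct edges into the same node agree in at most $\beta|P_{s-1}|$ positions. Every node is reachable from $V_r$.

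*Definition 2:* A set $T\subseteq[n]$ is *good* if, for each $s\ge1$, every set $S\subseteq V_s$ of nodes reachable from $T$ has at least $(1-\gamma/2)t|S|$ neighbors in $V_{s-1}$.

A *cell* of $c\in V_{s-1}$ is an element $j$ of $P_{s-1}\times[Q]$. An edge $e$ into $c$ occupies the cells $C_e=\{(p,\chi_e(p)):p\in P_{s-1}\}$.

Let $I_s=V_s\times P_s\times[Q]^{r-s}$. For $s\ge 1$, a node of $V_s$ and an element of $P_s$ specify an edge $e$ and a position in $P_{s-1}$, and hence a cell $j\in C_e$. So we can write the elements of $I_s$ as $(e,j,\alpha)$ and those of $I_{s-1}$ as $(c,j,\alpha)$, with $\alpha\in[Q]^{r-s}$. The *descent* from $I_s$ to $I_{s-1}$ is the map

$$(e,j,\alpha)\mapsto(c,j,\alpha),\qquad e=(a,c).$$

The matrix $A$ of the network has rows indexed by $I_0$. Its $i$-th column is the distribution of the row reached by descending from $(i,p)\in I_r$, with $p$ uniform in $P_r$. Thus $m=|V_0|wQ^r$, and each column has at most $t^rw$ non-zero entries.

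Let $\pi_i(a)$ be the probability that this random descent visits $a$. Given the current node, the next edge $e$ is uniform among its $t$ edges. Given $e$, the cell is uniform in $C_e$.

## III. Formal statement of the results

*Theorem 1:* For any $\epsilon\in(0,1]$ and integer $r\ge1$ there is a number $B=\exp(O(\frac{r^2}{\epsilon}\log\frac{2r}{\epsilon}))$ with the following property. For all $k\le n$ there are a matrix $A$ with $m\le BkL^{1+1/r}$ rows, whose columns are probability vectors with at most $BL^{1+1/r}$ non-zero entries, and a map $F:\mathbb R^n\times\mathbb R^m\to\mathbb R^n$ such that:

1. For all $x,x',b,b'$,
$$\|F(x,b)-F(x',b')\|\le\Big(\frac12+\frac\epsilon6\Big)\big(\|x-x'\|+\|b-b'\|\big). \tag{3}$$
2. $F(x,Ax)=x$ for every $k$-sparse $x$.
3. The unique fixed point $D(b)$ of $F(\cdot,b)$ can be computed to error $\zeta\in(0,1)$ in $Bn\,\mathrm{polylog}(n(2+\|b\|)/\zeta)$ real operations, counting logarithms and exponentials.

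For fixed $\epsilon$ and large $L$, the choice $r=\lceil(\ln L)^{1/3}\rceil$ gives

$$m\le kL\exp\big(O((\log L)^{2/3}\log\log L)\big)=kL^{1+o(1)}.$$

*Corollary 2:* For all $b,b'$ we have $\|D(b)-D(b')\|\le(1+\epsilon)\|b-b'\|$. For every signal $x$ and noise vector $\mu$,

$$\|D(Ax+\mu)-x\|\le(2+\epsilon)\|x-x^{(k)}\|+(1+\epsilon)\|\mu\|. \tag{4}$$

Moreover, start from any $x$ and repeatedly replace some of its coordinates by those of $F(x,b)$. If every coordinate is replaced infinitely often, the iterates converge to $D(b)$.

The columns of $A$ have norm 1, so any decoder that is exact on 1-sparse vectors has Lipschitz constant at least 1.

*Theorem 3:* For fixed $\epsilon$ there is a random pair $(A,F)$ with $m=O(kL)$, where the columns of $A$ are probability vectors, such that items 1 and 3 of Theorem 1 always hold with $B=O(1)$. For each fixed $x$, with probability at least $1-1/(80k)$, inequality (4) holds for all $\mu$.

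## IV. Algorithm

A round carries the residual from the rows up through the network, one layer at a time. An edge is opened if it sees a significant part of the residual, or if its upper end wins a significant share of an auction. Coordinates whose nodes do poorly in the auctions are shrunk towards zero.

The *auction* between $V_s$ and $V_{s-1}$ takes budgets $y_a\ge0$ and reserves $\nu_c>0$. Its *prices* $\rho_c>0$ and *bids* $q_a$ solve

$$\begin{gathered}
h_a=\Big(\frac1t\sum_{e=(a,c)}\rho_c^{-\gamma}\Big)^{-1/\gamma},\qquad
\ln\tau_a=\ln h_a-2-\frac{\ln h_a}{1+|\ln h_a|},\\
q_a=\min\{y_a,\tau_a\},\qquad o_e=(q_a/\rho_c)^\gamma,\qquad
\rho_c=\nu_c+\sum_{e=(a,c)}q_ao_e .
\end{gathered}\tag{5}$$

The first sum is over the edges out of $a$, and the last is over the edges into $c$. The auction returns *shares* and *deficits*

$$\sigma_e=q_ao_e/\rho_c=o_e^{1+1/\gamma},\qquad \theta_a=1-(q_a/\tau_a)^\gamma .$$

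The shares at $c$ sum to at most 1, so $o_e\le1$ and $\rho_c\ge q_a$. Since $\exp(-3)\le\tau_a/h_a\le\exp(-1)$, every $a$ satisfies

$$1-\theta_a-3\gamma\le\frac1t\sum_{e\text{ out of }a}o_e=(q_a/h_a)^\gamma\le\exp(-\gamma). \tag{6}$$

Figure 1 defines a round $F_\xi$ with a smoothing parameter $\xi>0$. The map $F$ will be its limit as $\xi\to0$.

---

1) Let $Z_0=b-Ax$, and let $y_a=\frac1t\sum_i\pi_i(a)|x_i|$ for $a\notin V_0$.

2) For $s=1,\dots,r$:

 a) At each $c\in V_{s-1}$, let $z_j=\sum_\alpha|Z_{s-1}(c,j,\alpha)|$ and $\nu_c=\xi+\sum_jz_j$.

 b) Run the auction between $V_s$ and $V_{s-1}$.

 c) At each $c\in V_{s-1}$, for its cells $j$ and incoming edges $e$:

 - Damp unusually heavy cells: $\delta_j=\psi\big(\nu_c/(\gamma|P_{s-1}|z_j)\big)$.
 - Shortlist edges: $u_e=\sum_{j\in C_e}\delta_jz_j$ and $\lambda_e=\psi(W^3u_e/\nu_c)$.
 - Discount shared cells: $\Lambda_j=\max\{1,\sum_{e:j\in C_e}\lambda_e\}$ and $v_e=\sum_{j\in C_e}\delta_jz_j/\Lambda_j$.
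 - Open edges: $\phi_e=\psi(W^2v_e/\nu_c)$ and $\omega_e=\max\{\phi_e,\min\{1,W\sigma_e\}\}$.
 - For $j\in C_e$, let $M_{e,j}=\delta_j\omega_e/\max\{1,\sum_{e':j\in C_{e'}}\omega_{e'}\}$.

 d) Let $Z_s(e,j,\alpha)=M_{e,j}Z_{s-1}(c,j,\alpha)$.

3) Let $\kappa_i=\min\{1,\sum_{a\notin V_0}\pi_i(a)\theta_a\}$, and report

$$F_\xi(x,b)_i=x_i+\frac12\Big(\sum_{p\in P_r}Z_r(i,p)-\kappa_ix_i\Big).$$

Fig. 1. One round of Contractive Sparse Matching Pursuit.

---

Write step 2d as $Z_s=M_sZ_{s-1}$. Each $M_s$ is non-negative with column sums at most 1. The same is true of the $n\times m$ matrix $M$ that applies $M_r\cdots M_1$ and then sums over $p$.

### A. Implementation and the running time

*Claim 4:* System (5) has a unique solution, and its prices are locally Lipschitz in $(y,\nu)$.

*Proof:* Given prices $\rho$, compute the bids $q$, and let $\rho'_c$ be the unique positive root of

$$\rho'_c=\nu_c+(\rho'_c)^{-\gamma}\sum_{e=(a,c)}q_a^{1+\gamma}.$$

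The solutions of (5) are the fixed points of $\rho\mapsto\rho'$. Every $\rho'_c$ lies in $[\min\nu,\ \max\nu+t\|y\|]$. Let $R$ bound the absolute value of the logarithm on this interval.

Each of the maps $\rho\mapsto h$, $\tau\mapsto q$ and $q\mapsto\rho'$ preserves order. Scaling its input by a factor at least 1 scales its output by at most that factor. Also,

$$0\le \frac{d\ln\tau_a}{d\ln h_a}=1-\frac1{(1+|\ln h_a|)^2}. \tag{7}$$

Hence, on prices in the above interval, $\ln\rho\mapsto\ln\rho'$ contracts the maximum norm by the factor $1-(1+R)^{-2}$. This gives existence and uniqueness. The root $\rho'_c$ is a $C^1$ function of $(q,\nu)$, so the contraction depends on $(y,\nu)$ in a locally Lipschitz way. Therefore its fixed point does too. ■

We now bound the running time, using the estimates of Section IV-B. We have $|I_s|\le nt^rwQ^r$, which is at most $BnL^2$ for the networks constructed below. Apart from the auctions, a round takes time linear in $\sum_s|I_s|$.

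Start from $x=0$ and take $\xi=\zeta/(12|V|)$. By Corollary 8, it suffices to run $O(\log(2+\|b\|/\zeta))$ rounds, evaluating $F_\xi$ to error $\zeta/12$ each time. Since $D(0)=0$, all iterates have norm $O(1+\|b\|)$. Thus $R=O(\log(|V|(2+\|b\|)/\zeta))$.

The iteration in Claim 4, with bisection for the roots, finds the prices to relative error $\zeta'$ in $\mathrm{poly}(R,\log(1/\zeta'))$ passes over the edges. This error perturbs $Z_s$ and the shrinkage term by $O(W\zeta'(1+\|b\|))$. By Lemma 7, later layers amplify the perturbation by at most a constant. So it suffices to take $\zeta'$ to be a small multiple of $\zeta/(rW(1+\|b\|))$. After enlarging $B$, this gives item 3 of Theorem 1.

### B. Correctness

We show that the round is a contraction when its weights are frozen, and that the weights move slowly. Neither fact uses expansion. The first step is to bound the number of open edges.

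*Claim 5:* Fix $c$, write $\nu=\nu_c$, and let $J=\{e\text{ into }c:u_e>\nu/W^4\}$. Call $\delta_jz_j$ the *damped mass* of cell $j$. Then:

1. $|J|<2W^4$, and $\lambda_e=0$ outside $J$.
2. The cells occupied by two or more edges of $J$ have total damped mass at most $2\nu/W^9$.
3. $u_e-\nu/W^3\le v_e\le u_e$ for every $e$.
4. If $\phi_e>0$, then $\lambda_e=1$ and $u_e\le2v_e$. Also, $\sum_e\omega_e\le3W^4$.

*Proof:* By the definition of $\delta_j$, each cell has damped mass at most $W\nu/|P_{s-1}|$. So for $e\neq e'$, the set $C_e\cap C_{e'}$ has damped mass at most $\beta W\nu=\nu/W^{17}$.

If $J$ contained $2W^4$ edges, inclusion-exclusion would show that their cells have damped mass greater than $2\nu-2\nu/W^9>\nu$, which is impossible. If $\lambda_e>0$, then $W^3u_e/\nu>\exp(-1/\gamma)>1/W$, so $e\in J$. This proves item 1. Summing over pairs in $J$ proves item 2.

A cell $j\in C_e$ has $\Lambda_j=1$ unless an edge of $J\setminus\{e\}$ occupies it. Thus $u_e-v_e\le2W^4\nu/W^{17}$, which gives item 3.

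If $\phi_e>0$, then $u_e\ge v_e>\nu/W^3$. Hence $\lambda_e=1$ and $u_e\le 2v_e$. Finally, $\sum_e\omega_e\le|J|+W\sum_e\sigma_e\le3W^4$. ■

*Lemma 6:* For every $i$,

$$\sum_{i'\ne i}(MA)_{i'i}\le r\gamma,\qquad 1-6r\gamma\le(MA)_{ii}+\kappa_i\le2 .$$

*Proof:* Column $i$ of $MA$ describes the following experiment. Descend at random from $i$ to a row. Then climb back, moving from $(c,j,\alpha)$ to $(e',j,\alpha)$ with probability $M_{e',j}$ and stopping with the remaining probability.

Suppose that the descent uses the edge $e=(a,c)$ and the cell $j$ at layer $s$. Let $X=\sum_{e'\ne e:\,j\in C_{e'}}\omega_{e'}$. Since $j$ is uniform in $C_e$, Claim 5 gives $\mathbb E X\le3W^4\beta\le\gamma$. So the climb first takes a wrong edge at this layer with probability at most $\gamma$. Summing over layers proves the first inequality.

Next, we have

$$1-M_{e,j}\le(1-\delta_j)+(1-\omega_e)+X.$$

Fewer than $\gamma|P_{s-1}|$ cells of $c$ have $\delta_j<1$, so $\mathbb E(1-\delta_j)\le\gamma$. If $o_e\ge\gamma$ then $W\sigma_e\ge1$, so in all cases $\omega_e\ge o_e-\gamma$. By (6), $\mathbb E[1-\omega_e\mid a]\le\theta_a+4\gamma$.

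The climb therefore retraces the descent with probability at least $1-6r\gamma-\sum_a\pi_i(a)\theta_a$. Since $(MA)_{ii}$ and $\kappa_i$ lie in $[0,1]$, the remaining inequalities follow. ■

The main estimate is the following lemma, proved in Section V. Put

$$E_s=\|\dot Z_s\|+\|\dot x\|+|V||\dot\xi| .$$

*Lemma 7:* Let $x$ and $\xi>0$ move along segments, and let $Z_{s-1}$ move along a Lipschitz path. Then $Z_s$ is Lipschitz, the deficits of $V_s$ are absolutely continuous, and

$$\|\dot M_sZ_{s-1}\|+t\sum_{a\in V_s}y_a|\dot\theta_a|\le30\gamma E_{s-1}.$$

*Corollary 8:* For every network, the limit $F=\lim_{\xi\to0}F_\xi$ exists and satisfies (3). Moreover, $\|F(x,b)-F_\xi(x,b)\|\le|V|\xi$.

*Proof:* Move $(x,b,\xi)$ along a segment. Since $\dot Z_s=M_s\dot Z_{s-1}+\dot M_sZ_{s-1}$, Lemma 7 gives $E_s\le(1+30\gamma)E_{s-1}$. Also, $\sum_i|x_i\dot\kappa_i|\le t\sum_ay_a|\dot\theta_a|$. Hence

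$$\dot F_\xi=\Big(I-\frac{MA+\mathrm{diag}(\kappa)}2\Big)\dot x+\frac12M\dot b+\frac12\,\mathrm{err},$$

where

$$\|\mathrm{err}\|\le\sum_{s=1}^r30\gamma E_{s-1}\le60r\gamma E_0\le60r\gamma\big(2\|\dot x\|+\|\dot b\|+|V||\dot\xi|\big).$$

By Lemma 6, the matrix multiplying $\dot x$ has $\ell_1$ operator norm at most $(1+7r\gamma)/2$. Thus

$$\|\dot F_\xi\|\le\frac{1+127r\gamma}2\big(\|\dot x\|+\|\dot b\|\big)+|V||\dot\xi| .$$

Integrating, and using $127r\gamma\le\epsilon/3$, proves all the assertions. ■

Expansion is needed only to identify the fixed point.

*Lemma 9:* If the support of $x$ is good, then $F(x,Ax)=x$.

*Proof:* Here every $Z_s$ is zero and every reserve equals $\xi$. Consider one auction. Positive bids occur only at nodes reachable from the support of $x$. Applying Definition 2 to the level sets of $q$, and then using (5) and (6), we get

$$(1-\gamma/2)t\|q\|\le\sum_c\max_{e=(a,c)}q_a\le\sum_c\rho_c\le|V|\xi+\exp(-\gamma)\,t\|q\|.$$

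So $t\|q\|\le4|V|\xi/\gamma$. A node with $\theta_a>0$ has $y_a=q_a$. Therefore

$$\|F_\xi(x,Ax)-x\|\le\frac t2\sum_ay_a\theta_a\le2r|V|\xi/\gamma,$$

which tends to zero with $\xi$. ■

*Proof of Theorem 1:* It remains to build a small network in which every set of size at most $k$ is good. Let

$$g=\lceil L^{1/r}\rceil,\quad t=8g/\gamma,\quad w=t/\beta,\quad k_s=kt^{r-s},\quad L_s=g^s/\gamma .$$

We construct the layers downwards, maintaining $|V_s|\le k_s2^{L_s}$. This bound holds for $s=r$.

Apply Section II-B to $U=V_s$ with $K=k_s$, $N=2^{L_s}$, $H=2^{L_{s-1}-1}$ and $t'=4g$. Then $6/(\gamma H)\le2^{-L_{s-1}/2}$. By (2), the probability that some set of size at most $K$ fails to expand is at most

$$\sum_{j=1}^K\Big(\frac{3NK}j\Big)^j\Big(\frac{6j}{\gamma HK}\Big)^{4gj}\le\sum_{j\ge1}\big(3\cdot2^{-L_s}\big)^j<1 .$$

Fix a successful graph. Its right side $V_{s-1}$ has at most $k_{s-1}2^{L_{s-1}}$ nodes, each of degree at most $2^{L_s}$. The required words exist because $\beta|P_{s-1}|=t^s\ge L_s$.

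A set of at most $k$ coordinates reaches at most $k_s$ nodes of $V_s$, so it is good. Finally, $g\le2L^{1/r}$ gives

$$m\le kt^{r+1}2^{1/\gamma}Q^r/\beta\le BkL^{1+1/r}.$$

The column sparsity $t^rw$ is bounded in the same way. ■

*Proof of Corollary 2:* Applying (3) to two fixed points gives the Lipschitz constant $(1+\epsilon/3)/(1-\epsilon/3)\le1+\epsilon$. Comparing $D(Ax+\mu)$ with $D(Ax^{(k)})=x^{(k)}$ gives (4).

If $x'$ arises from $x$ by a partial update, then

$$\|F(x,b)-x'\|=\|F(x,b)-x\|-\|x'-x\|.$$

Combining this with (3),

$$\|F(x',b)-x'\|\le\|F(x,b)-x\|-\tfrac13\|x'-x\| .$$

So the total movement is finite, and the iterates converge. Each coordinate is updated infinitely often by amounts tending to zero. By continuity of $F$, the limit is a fixed point. ■

*Proof of Theorem 3:* Take $r=1$, $t=4/\gamma$ and $w=\lceil L\rceil/\beta$. Use the random graph with $K=k$, $N=\lceil n/k\rceil$ and $H=96/\gamma$. The required words exist, $m=O(kL)$, and Corollary 8 always applies. By (2), the support of $x^{(k)}$ fails to be good with probability at most

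$$\sum_{j=1}^k\Big(\frac{3k}j\Big)^j\Big(\frac j{16k}\Big)^{2j}\le\frac1k\sum_{j\ge1}j\Big(\frac3{256}\Big)^j\le\frac1{80k}.$$

When it is good, Lemma 9 gives (4) as above. ■

### C. Sparse output

The vector $D(b)$ need not be sparse. To make it so, soft-threshold it at the average of its magnitudes of ranks $k+1,\dots,2k$, padding with zeros if necessary. This leaves at most $2k$ non-zero entries and fixes all $k$-sparse vectors. The threshold is $(1/k)$-Lipschitz, and two outputs together have at most $4k$ non-zero entries. So this step is 5-Lipschitz.

A standard topological argument shows that some slack in the sparsity is necessary.

*Claim 10:* Let $n>k$. If a continuous decoder has $k$-sparse outputs and satisfies (1) for all $x$, then $C\ge k+1$.

*Proof:* Let $x$ range over the simplex of probability vectors on the first $k+1$ coordinates. Let $G(x)$ list the absolute values of those coordinates of the output. Then $G(x)$ always has a zero entry, and $G(x)=x$ on the boundary. If $G$ never vanished, $G/\|G\|$ would retract the simplex onto its boundary, contrary to Brouwer's theorem. So some $x$ has error at least 1, while $\|x-x^{(k)}\|\le1/(k+1)$. ■

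## V. Proof of Lemma 7

The budgets are piecewise linear along the path. The reserves are Lipschitz and bounded away from zero. By Claim 4, the prices, bids and shares are Lipschitz, and hence so are all quantities in steps 2c and 2d. Each $y_a^\gamma$ is absolutely continuous, and therefore so is $\theta_a$.

We first analyze the auction. A perturbation can travel a long way through its graph, but the next claim shows that it is not amplified.

*Claim 11:* Let $\Theta=\|\dot\nu\|+2t\|\dot y\|$, where $y$ is restricted to $V_s$. Then

$$\sum_c\nu_c\sum_{e\text{ into }c}|\dot\sigma_e|\le3\Theta,\qquad t\sum_ay_a|\dot\theta_a|\le3\gamma\Theta .$$

*Proof:* Write $f_e=q_ao_e=q_a^{1+\gamma}\rho_c^{-\gamma}$. Differentiating the last equation of (5) gives

$$\Big(\nu_c+(1+\gamma)\sum_{e\text{ into }c}f_e\Big)\frac{\dot\rho_c}{\rho_c}=\dot\nu_c+(1+\gamma)\sum_{e\text{ into }c}o_e\dot q_a .$$

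Define $p_c$ by

$$\Big(\nu_c+(1+\gamma)\sum_{e\text{ into }c}f_e\Big)p_c=|\dot\nu_c|+(1+\gamma)\sum_{e\text{ into }c}o_e|\dot q_a| . \tag{8}$$

Then $|\dot\rho_c|/\rho_c\le p_c$.

The ratio $\dot h_a/h_a$ is an average of the ratios $\dot\rho_c/\rho_c$, with weights proportional to $\rho_c^{-\gamma}$. For fixed $a$, the numbers $f_e$ are proportional to the same weights. So (7) gives

$$\frac{|\dot\tau_a|}{\tau_a}\sum_{e\text{ out of }a}f_e\le\sum_{e\text{ out of }a}f_ep_c . \tag{9}$$

Call $a$ *poor* if $y_a<\tau_a$. If $a$ is not poor, then $q_a=\tau_a$, and (9) reads $\sum_eo_e|\dot q_a|\le\sum_ef_ep_c$. If $a$ is poor, then $o_e|\dot q_a|\le|\dot y_a|$. Sum (8) over $c$ and cancel the contributions of the nodes that are not poor. We obtain

$$\sum_c\nu_cp_c+\sum_{a\text{ poor}}\ \sum_{e\text{ out of }a}f_ep_c\le\Theta . \tag{10}$$

For the shares, we have

$$\dot\sigma_e=(1+\gamma)\big(o_e\dot q_a/\rho_c-\sigma_e\dot\rho_c/\rho_c\big).$$

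Equation (8) implies $\sum_{e\text{ into }c}o_e|\dot q_a|\le\rho_cp_c$. Hence $\sum_{e\text{ into }c}|\dot\sigma_e|\le2(1+\gamma)p_c\le3p_c$. The first assertion now follows from (10).

For the deficits, only poor nodes with $y_a>0$ contribute. For such a node,

$$ty_a|\dot\theta_a|\le\gamma t|\dot y_a|+\gamma\,ty_a(y_a/\tau_a)^\gamma\,\frac{|\dot\tau_a|}{\tau_a}.$$

Moreover, $ty_a(y_a/\tau_a)^\gamma\le2ty_a(y_a/h_a)^\gamma=2\sum_{e\text{ out of }a}f_e$. By (9) and (10), the sum over all $a$ is at most $\gamma t\|\dot y\|+2\gamma\Theta\le3\gamma\Theta$. ■

Next we analyze the weights at a single node.

*Claim 12:* Fix $c$, and let $\Delta_c=|\dot\xi|+\sum_j|\dot z_j|$. Then

$$\sum_{e\text{ into }c}\ \sum_{j\in C_e}z_j|\dot M_{e,j}|\le18\gamma\Delta_c+2\gamma\nu_c\sum_{e\text{ into }c}|\dot\sigma_e| .$$

*Proof:* We drop the subscript $c$. Clearly $|\dot\nu|\le\Delta$. Since $v\psi'(v)\le\gamma$,

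$$\sum_jz_j|\dot\delta_j|\le\gamma\sum_j\Big(|\dot z_j|+z_j\frac{|\dot\nu|}\nu\Big)\le2\gamma\Delta .$$

In particular, the vector of damped masses has a derivative of norm at most $2\Delta$. The map $\omega\mapsto\omega/\max\{1,\|\omega\|\}$ is 2-Lipschitz, so

$$\sum_{e}\sum_{j\in C_e}z_j|\dot M_{e,j}|\le2\gamma\Delta+2\sum_eu_e|\dot\omega_e| . \tag{11}$$

If $v_e\ge\nu/W^2$, then $\omega_e=1$ and $\dot\omega_e=0$. Otherwise $u_e\le2\nu/W^2$ by Claim 5. Since $|\dot\omega_e|\le|\dot\phi_e|+W|\dot\sigma_e|$ and $2/W\le\gamma$,

$$\sum_eu_e|\dot\omega_e|\le\sum_eu_e|\dot\phi_e|+\gamma\nu\sum_e|\dot\sigma_e| . \tag{12}$$

Only edges in $J_0=\{e:\phi_e>0\}$ contribute to the first sum on the right. By Claim 5, they have $\lambda_e=1$ and $u_e\le2v_e$. Thus cell $j$ is occupied by at most $\Lambda_j$ of them. It follows that $\sum_{e\in J_0}v_e\le\nu$ and

$$\sum_{e\in J_0}|\dot v_e|\le2\Delta+\sum_j\delta_jz_j|\dot\Lambda_j| . \tag{13}$$

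We have $\Lambda_j=1$, and so $\dot\Lambda_j=0$, unless at least two edges of $J$ occupy $j$. Such cells have total damped mass at most $2\nu/W^9$. For every cell,

$$|\dot\Lambda_j|\le\sum_{e\in J}\gamma\Big(\frac{|\dot u_e|}{u_e}+\frac{|\dot\nu|}\nu\Big)\le2W^4\gamma\,\frac{(2W^4+1)\Delta}\nu\le\frac{W^8\Delta}\nu .$$

So the right side of (13) is at most $3\Delta$. Therefore

$$\sum_eu_e|\dot\phi_e|\le2\gamma\sum_{e\in J_0}\Big(|\dot v_e|+v_e\frac{|\dot\nu|}\nu\Big)\le8\gamma\Delta .$$

Substituting this into (12), and then into (11), proves the claim. ■

To finish, let $\Delta=\sum_c\Delta_c\le\|\dot Z_{s-1}\|+|V||\dot\xi|$. Since $\sum_{a\in V_s}\pi_i(a)=1$, we have $t\|\dot y\|\le\|\dot x\|$. Hence $\Theta\le\Delta+2\|\dot x\|$. The sum over $c$ of the left side of Claim 12 is exactly $\|\dot M_sZ_{s-1}\|$. The two claims now give

$$\|\dot M_sZ_{s-1}\|+t\sum_ay_a|\dot\theta_a|\le18\gamma\Delta+9\gamma\Theta\le27\gamma\Delta+18\gamma\|\dot x\|\le30\gamma E_{s-1}.$$

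This proves Lemma 7. ■
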